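\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\hA}{\hat{A}}

\begin{document}

\title{Exact Community Detectability of the Spectral Modularity Method\\ under a General Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic performance of the spectral modularity method on both sides of its phase transition and throughout the critical window. The model may have any fixed number of communities, with unequal but comparable sizes and edge probabilities. The mean degree may be as small as $C\log n$, and this order is optimal. We prove that the entries of the leading eigenvector are asymptotically Gaussian within each community, with means and variances given by an explicit finite-dimensional maximization. No spectral gap is required. For two communities this replaces the threshold $p^*=\sqrt{p_1p_2}$ of Chen and Hero by a formula for the limiting fraction of correctly identified nodes, which equals $1/2$ at and beyond an explicit critical point. The position of this point within the critical window depends on the community sizes. It lies below $p^*$ when the edge probabilities tend to zero, but in some dense networks it lies above $p^*$.
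\end{abstract}

\maketitle

\section{Introduction}

The spectral modularity method of Newman \cite{Newman} splits a network according to the signs of one eigenvector. Its detectability is the fraction of nodes that it assigns correctly. Chen and Hero \cite{ChenHero} studied it for two communities with internal edge probabilities $p_1,p_2$ and cross probability $p$, when the degrees grow polynomially in the number of nodes. They found a transition at $p^*=\sqrt{p_1p_2}$, whatever the ratio of the community sizes. For $p<p^*$ (the sub-critical regime) the eigenvector is nearly constant on each community, and for $p>p^*$ (the super-critical regime) its community averages vanish. This does not give the detectability near $p^*$. It does not give it for $p>p^*$ either, since an average does not determine a count of signs. We compute it in all cases.

Let $A$ be the adjacency matrix of a graph on $n$ nodes. The modularity matrix is
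\begin{equation}
B=A-\frac{A\one\one^TA}{\one^TA\one},
\end{equation}
and $y$ denotes a unit eigenvector for its largest eigenvalue $\lambda_{\max}(B)$. The nodes form communities $V_1,\dots,V_K$ of sizes $n_a=\pi_an$. Distinct nodes of $V_a$ and $V_b$ are joined independently with probability $p_{ab}=p_{ba}$. For a fixed $\kappa>0$ we assume
\begin{equation}\label{model}
\min_a\pi_a\ge\kappa,\qquad \min_{a,b}p_{ab}\ge\kappa\max_{a,b}p_{ab},\qquad \max_{a,b}p_{ab}\le1-\kappa .
\end{equation}
The sizes and probabilities may depend on $n$. Put $d_a=\sum_bn_bp_{ab}$, and call $d=\sum_a\pi_ad_a$ the mean degree.

For two communities of equal size and density, Nadakuditi and Newman \cite{NN} derived the critical point and an error-function formula for the detectability by a random matrix calculation. The value $p^*$ also occurs in the consistency theory of modularity maximization \cite{ZLZ}. The closest work on the modularity matrix is that of Tiomoko Ali and Couillet \cite{AC}. They treat dense degree-corrected models whose degree weights have the same law in every community, locate the threshold, and analyze the eigenvectors of isolated eigenvalues. Sharp error rates for adjacency eigenvectors are known for strong signals \cite{AFWZ,Zhang}. For spiked Wigner matrices, thresholds and overlaps under a block variance profile are found in \cite{MKK}, and entrywise fluctuations in \cite{CK}.

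The super-critical regime needs other tools, because the leading eigenvalue is then not isolated. Normality of edge eigenvectors is known for generalized Wigner matrices (see \cite{BL}). He, Huang and Wang \cite{HHW} proved it for sparse matrices of constant variance with $d\ge n^{\epsilon}$. These results do not cover noise whose strength depends on the community, nor logarithmic degrees.

We prove a blockwise Gaussian law for the empirical distribution of $y$, for every model satisfying (\ref{model}) with $d\ge C_0\log n$ (Theorem~\ref{thm1}). From it we derive the exact threshold for $K$ communities (Theorem~\ref{thm2}) and the full detectability curve for two (Theorem~\ref{thm3}). The proof shows that a well-spread vector can nearly maximize $x^TBx$ only if its entries look Gaussian. A principle of this kind was found for random regular graphs, by an entropy method, in \cite{BS}. We use Lindeberg's method for ground state energies \cite{Chatterjee,CH} and a Gaussian comparison similar to that of \cite{vH}. The Gaussian maximum that arises is the ground state energy of a multi-species spherical spin glass \cite[Appendix B]{HS}, and its dual form is related to Lehner's formula \cite{Lehner}. The main difficulty is to show that $y$ is well spread. At logarithmic degree, a bound $\|y\|_\infty\le n^{-1/2+o(1)}$ of the type proved in \cite{HKM} is too weak. We use the large deviation inequality of \cite{HKM} in a dyadic argument that tolerates exceptional nodes. Another dyadic argument, for large coordinates averaged over bulk eigenvectors, appears in \cite{Bulk}.

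\section{Phase Transition Analysis}

\subsection{The Law of the Leading Eigenvector}

Let $\cS$ be the set of unit vectors orthogonal to $\one$. For $x\in\cS$, let $\nu_a(x)$ be the empirical distribution of $(\sqrt n\,x_i)_{i\in V_a}$, with mean $\mu_a(x)$ and standard deviation $\sigma_a(x)$. The pair $t(x)=(\mu(x),\sigma(x))$ ranges over
\[
\cT=\Big\{(\mu,\sigma)\in\mathbb{R}^K\times[0,\infty)^K:\ \sum_a\pi_a\mu_a=0,\ \sum_a\pi_a(\mu_a^2+\sigma_a^2)=1\Big\}.
\]
With $\mathcal W_2$ the quadratic Wasserstein distance, put
\[
D(x)=\max_a\mathcal W_2\big(\nu_a(x),\,\cN(\mu_a(x),\sigma_a(x)^2)\big).
\]
Define, with squares of vectors taken entrywise,
\[
\delta_a=\frac{d_a}{d},\quad s_{ab}=\frac{np_{ab}(1-p_{ab})}{d},\quad S_{ab}=s_{ab}\pi_b,\quad
\tmu_a=\mu_a-\sum_b\pi_b\delta_b\mu_b,\quad \ell=S(\tmu^2+\sigma^2).
\]
By (\ref{model}), $\kappa^2\le s_{ab}\le1/\kappa$. Since $\sum_a\pi_a(\tmu_a^2+\sigma_a^2)\ge1$ on $\cT$, also $\ell_a\ge\kappa^2$. The function to be maximized is $\Psi=\Gamma+\Xi$, where
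\begin{equation}\label{Psi}
\Gamma(\mu)=\frac{n}{\sqrt d}\sum_{a,b}\pi_a\pi_bp_{ab}\tmu_a\tmu_b,\qquad
\Xi(\mu,\sigma)=2\sum_a\pi_a\sigma_a\sqrt{\ell_a}.
\end{equation}

\begin{theorem}\label{thm1}
There is $C_0=C_0(\kappa)$ such that, under (\ref{model}) and $d\ge C_0\log n$,
\begin{equation}\label{main}
D(y)\to0,\qquad \Psi(t(y))-\max_{\cT}\Psi\to0,\qquad \frac{\lambda_{\max}(B)}{\sqrt d}-\max_{\cT}\Psi\to0
\end{equation}
in probability. The convergence is almost sure if $d\ge n^{\epsilon}$ for some $\epsilon>0$.
\end{theorem}

The hypotheses of Theorem~\ref{thm1} are in force from now on. Constants $c,C>0$ depend only on $\kappa$, and $n$ is large. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-2}+d^{-r})$ for every fixed $r$.

We first separate signal from noise. Let $e=\one/\sqrt n$, let $\Theta_{ij}=p_{ab}/\sqrt d$ for all $i\in V_a$, $j\in V_b$, and let $H=A/\sqrt d-\Theta$. Above the diagonal the entries of $H$ are independent and centered, with variance $s_{ab}/n$. All entries are bounded by $d^{-1/2}$, and the diagonal is deterministic. By \cite[Theorem 5.2]{LR}, a graph with independent edges of probability at most $d'/n$, where $d'\ge\log n$, has $\|A-\E A\|=O(\sqrt{d'})$ with probability at least $1-n^{-2}$. Hence $\|H\|\le C_H$ w.h.p.\ for a constant $C_H\ge1$, and $\E\|H\|\le C$.

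For $x\in\cS$ put $\tx=x-(\sum_a\pi_a\delta_a\mu_a(x))e$. Then $\|\tx\|\le C$, $e^T\Theta\tx=0$, $\tx^T\Theta\tx=\Gamma(\mu(x))$ and $e^T\Theta e=\sqrt d$. Since $Be=0$,
\begin{equation}\label{lin}
\frac{x^TBx}{\sqrt d}=\frac{\tx^TB\tx}{\sqrt d}=\Gamma(\mu(x))+\tx^TH\tx-\frac{(e^TH\tx)^2}{\sqrt d+e^THe}.
\end{equation}
The last term is $O(d^{-1/2})$ uniformly in $x$ when $\|H\|\le C_H$.

Call $x\in\cS$ \emph{flat} if $n\|x\|_\infty^2\le d^{2/5}$. Let $W$ be a symmetric matrix whose entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $s_{ab}/n$ for $i\in V_a$, $j\in V_b$, doubled on the diagonal. Then $\E\|W\|^2\le C$. The following four lemmas are proved in Appendices \ref{appA}--\ref{appD}.

\begin{lemma}\label{flat}
For each $\epsilon>0$, w.h.p.\ every maximizer of $x^TBx$ on $\cS$ is within Euclidean distance $\epsilon$ of a flat vector.
\end{lemma}

\begin{lemma}\label{lind}
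Let $T$ be a nonempty deterministic set of flat vectors and $\vartheta$ a deterministic $C$-Lipschitz function on $T$. Put $F(X)=\sup_{x\in T}[\tx^TX\tx+\vartheta(x)]$. For each $\epsilon>0$, w.h.p.\ $|F(H)-\E F(W)|\le\epsilon$.
\end{lemma}

\begin{lemma}\label{upper}
There is $c_0=c_0(\kappa)>0$ such that $\E\sup_{x\in\cS}[\tx^TW\tx-\Xi(t(x))+c_0D(x)^2]\le o(1)$.
\end{lemma}

\begin{lemma}\label{lower}
For any deterministic $(\mu,\sigma)\in\cT$, possibly depending on $n$,
\[
\E\sup\{\tx^TW\tx:\ x\text{ flat},\ \mu(x)=\mu\}\ge\Xi(\mu,\sigma)-o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\lambda=\max_{\cS}x^TBx/\sqrt d$ and fix a small $\epsilon>0$. Apply Lemma~\ref{lower} at a maximizer of $\Psi$, then Lemma~\ref{lind} and (\ref{lin}). This gives $\lambda\ge\max\Psi-\epsilon$ w.h.p. As $\max\Psi\ge\Psi(0,\one)\ge2\kappa$, we have $\lambda>0$. So $\lambda=\lambda_{\max}(B)/\sqrt d$ and $y\in\cS$.

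The functions $\Xi(t(x))$ and $D(x)^2$ are $C$-Lipschitz on $\cS$, because $\mathcal W_2(\nu_a(x),\nu_a(x'))\le\|x-x'\|/\sqrt{\pi_a}$. By Lemmas \ref{lind} and \ref{upper}, w.h.p.\ every flat $x$ satisfies
\[
\tx^TH\tx\le\Xi(t(x))-c_0D(x)^2+\epsilon .
\]
By Lemma~\ref{flat} the same holds at $x=y$ with $C\epsilon$ in place of $\epsilon$. Using (\ref{lin}) again, w.h.p.
\[
\max\Psi-\epsilon\le\lambda\le\Psi(t(y))-c_0D(y)^2+C\epsilon .
\]
All three limits follow. For $d\ge n^{\epsilon}$ the failure probabilities are summable.
\end{proof}

\subsection{The Detectability Threshold}

Suppose now that $K$ is fixed and that $\pi_a,\delta_a,s_{ab}$ converge, which is always true along a subsequence. We use the same letters for the limits. For any positive vector $g$, the inequality $2\sigma_a\sqrt{\ell_a}\le\sigma_a^2/g_a+g_a\ell_a$ and the symmetry of $\pi_aS_{ab}$ give
\begin{equation}\label{dual}
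\Xi(\mu,\sigma)\le\sum_a\pi_a\sigma_a^2\Big(\frac1{g_a}+(Sg)_a\Big)+\sum_a\pi_a\tmu_a^2(Sg)_a ,
\end{equation}
with equality exactly when $\sigma_a^2=g_a^2\ell_a$ for all $a$.

Any maximizer of $\Psi$, on $\cT$ or on its subset $\mu=0$, has all $\sigma_a>0$. Indeed, raising $\sigma_a$ from $0$ to a small $\tau$ and rescaling the other coordinates gains at least $c\tau$ and loses $O(\tau^2)$.

Let $\sigma^\circ$ maximize $\Xi(0,\sigma)$, with value $\Lambda_0$, and set $g^\circ_a=\sigma_a^\circ/\sqrt{\ell_a(0,\sigma^\circ)}$. The derivative of $\Xi(0,\sigma)$ with respect to $\sigma_a^2$ at $\sigma^\circ$ is $\pi_a(1/g^\circ_a+(Sg^\circ)_a)$. The Lagrange condition and the equality case of (\ref{dual}) therefore give
\begin{equation}\label{edge}
1/g^\circ_a+(Sg^\circ)_a=\Lambda_0\qquad\text{for all }a.
\end{equation}
By (\ref{dual}), any other maximizer satisfies $\sigma^2=\mathrm{diag}(g^\circ)^2S\sigma^2$. Hence $\sigma^\circ$ is unique, by the Perron--Frobenius theorem. Let $f_a$ be the fraction of nodes $i\in V_a$ with $y_i>0$, and let $\Phi$ be the standard normal distribution function.

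\begin{theorem}\label{thm2}
Suppose that the quadratic form $\Gamma$ also has a finite limit. On the space $\sum_a\pi_a\mu_a=0$ define
\[
\cM(\mu)=\Gamma(\mu)+\sum_a\pi_a(Sg^\circ)_a\tmu_a^2-\Lambda_0\sum_a\pi_a\mu_a^2 .
\]
If $\cM$ is negative semidefinite, then $\nu_a(y)\to\cN(0,(\sigma^\circ_a)^2)$ and $f_a\to1/2$ in probability for every $a$. Otherwise there is $\epsilon>0$ such that $\max_af_a\ge1/2+\epsilon$ and $\min_af_a\le1/2-\epsilon$ with probability tending to one.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm1}, $t(y)$ approaches the compact set of maximizers of the limiting $\Psi$. On this set all $\sigma_a>0$, so $f_a-\Phi(\mu_a(y)/\sigma_a(y))\to0$. By (\ref{dual}) and (\ref{edge}), $\Psi(\mu,\sigma)\le\Lambda_0+\cM(\mu)$.

If $\cM\le0$, a maximizer must give equality in (\ref{dual}), that is,
\[
\sigma_a^2/(g_a^\circ)^2=(S\sigma^2)_a+(S\tmu^2)_a .
\]
Multiply by $\pi_a(\sigma_a^\circ)^2$ and sum over $a$. The terms containing $\sigma$ cancel, by the definition of $g^\circ$ and the symmetry of $\pi_aS_{ab}$. Hence $\tmu=0$, so $\mu=0$ and $\sigma=\sigma^\circ$.

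If instead $\cM(\mu)>0$ for some $\mu$ with $\sum_a\pi_a\mu_a^2=1$, then for small $\tau>0$
\[
\Psi(\sqrt\tau\mu,\sqrt{1-\tau}\,\sigma^\circ)=\Lambda_0+\tau\cM(\mu)+O(\tau^2)>\Lambda_0 .
\]
So every maximizer has a nonzero mean vector, and such a vector has entries of both signs. Compactness gives $\epsilon$.
\end{proof}

\subsection{Two Communities}

Let $K=2$, $p_{aa}=p_a$ and $p_{12}=p$. Choose the sign of $y$ so that $\mu_1(y)\ge0$, and assign node $i$ to community 1 when $y_i>0$. Write $\mu=\alpha\,(\sqrt{\pi_2/\pi_1},-\sqrt{\pi_1/\pi_2})$. Then $\tmu=\alpha(\pi_2\delta_2,-\pi_1\delta_1)/\sqrt{\pi_1\pi_2}$. The identity $p_1d_2^2-2pd_1d_2+p_2d_1^2=nd(p_1p_2-p^2)$ gives, at finite $n$,
\begin{equation}\label{theta}
\Gamma(\mu)=\theta_n\alpha^2,\qquad \theta_n=\frac{n_1n_2(p_1p_2-p^2)}{d^{3/2}} .
\end{equation}
Put $c_a=s_{a1}\pi_2\delta_2^2+s_{a2}\pi_1\delta_1^2$ and
\begin{equation}\label{thetac}
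\theta_c=\Lambda_0-\pi_2\delta_2^2(Sg^\circ)_1-\pi_1\delta_1^2(Sg^\circ)_2 .
\end{equation}

\begin{theorem}\label{thm3}
Let $\theta_n\to\theta\in[-\infty,\infty]$. For finite $\theta$, the function
\begin{equation}\label{two}
\theta\alpha^2+2\sum_{a=1}^2\pi_a\sigma_a\sqrt{c_a\alpha^2+(S\sigma^2)_a}
\end{equation}
has a unique maximizer among $\alpha,\sigma_1,\sigma_2\ge0$ with $\alpha^2+\pi_1\sigma_1^2+\pi_2\sigma_2^2=1$. Denote it by $(\alpha,\sigma)$. Put $(\alpha,\sigma)=(0,\sigma^\circ)$ if $\theta=-\infty$, and $(\alpha,\sigma)=(1,0)$ if $\theta=\infty$. Then the fraction of correctly identified nodes converges in probability to
\begin{equation}\label{curve}
\pi_1\Phi\Big(\frac{\alpha}{\sigma_1}\sqrt{\frac{\pi_2}{\pi_1}}\Big)+\pi_2\Phi\Big(\frac{\alpha}{\sigma_2}\sqrt{\frac{\pi_1}{\pi_2}}\Big),
\end{equation}
where $\Phi(\infty)=1$. The two values of $\Phi$ are the limiting fractions within the two communities. Both equal $1/2$ if $\theta\le\theta_c$, both lie in $(1/2,1)$ if $\theta_c<\theta<\infty$, and both equal $1$ if $\theta=\infty$.
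\end{theorem}

\begin{proof}
Let $\theta$ be finite. Then (\ref{two}) is the limiting $\Psi$. In the variables $(\alpha^2,\sigma_1^2,\sigma_2^2)$ it is a linear function plus positive multiples of the concave functions $\sqrt{\sigma_a^2\ell_a}$. On a segment joining two maximizers each of these must be affine. So the ratio $k_a=\sigma_a^2/\ell_a>0$ is the same at both ends. Both maximizers thus solve the linear equations $\sigma_a^2-k_a\ell_a=0$, $a=1,2$. The coefficients have signs $(-,+,-)$ and $(-,-,+)$, where the plus signs are forced by the existence of a nonnegative solution with $\sigma_1,\sigma_2>0$. The equations are therefore independent, and the normalization leaves one solution.

Theorem~\ref{thm1} now gives (\ref{curve}). Since $\cM(\mu)=(\theta-\theta_c)\alpha^2$, the proof of Theorem~\ref{thm2} shows that $\alpha>0$ exactly when $\theta>\theta_c$.

For infinite $\theta$ we use (\ref{main}) and the boundedness of $\Xi$. If $\theta=\infty$, they force $\alpha(y)\to1$. If $\theta=-\infty$, they force $\alpha(y)\to0$ and $\Xi(t(y))\ge\Lambda_0-o(1)$, whence $\sigma(y)\to\sigma^\circ$.
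\end{proof}

If $p/p^*$ tends to a limit other than 1, then $|\theta_n|$ is of order $\sqrt d$. The two regimes of \cite{ChenHero} are thus the endpoints $\theta=\pm\infty$ of Theorem~\ref{thm3}.

\section{Performance Evaluation}

\subsection{Dependence on the Community Sizes}

Fix $p_1,p_2\in(0,1)$ and let $p=p^*-u/\sqrt n$. By (\ref{theta}), $\theta=2\pi_1\pi_2p^*u/(\pi_1\sqrt{p_1}+\pi_2\sqrt{p_2})^3$. Up to $o(n^{-1/2})$, the transition therefore occurs at
\begin{equation}\label{pc}
p_c=p^*-\frac{\theta_c\,(\pi_1\sqrt{p_1}+\pi_2\sqrt{p_2})^3}{2\pi_1\pi_2\,p^*\sqrt n}.
\end{equation}
If $p_1=p_2=q$, then $\delta_a=1$ and $s_{ab}=c_a=1-q$, and (\ref{two}) becomes $\theta\alpha^2+2\sqrt{1-q}\sum_a\pi_a\sigma_a$. Hence $\theta_c=\sqrt{1-q}$, and $\sigma_1=\sigma_2=\theta_c/\theta$ for $\theta>\theta_c$. In that range $\alpha/\sigma_a=\sqrt{\theta^2/\theta_c^2-1}$ in (\ref{curve}), and
\[
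p_c=q-\frac{\sqrt{q(1-q)}}{2\pi_1\pi_2\sqrt n}.
\]
So the threshold is independent of the sizes only to leading order. For equal sizes and small $q$ these are the formulas of \cite{NN}. For equal sizes and $q=0.25$, the formula gives $p_c\approx0.189$ at $n=200$ and $p_c\approx0.236$ at $n=4000$. This is consistent with the shrinking intermediate regime below $p^*$ in the simulations of \cite[Appendix D]{ChenHero}.

\subsection{Detection at and beyond $p^*$}

For finite $\theta$ we have $p/p^*\to1$, so $\delta_a=\lim\sqrt{p_a}/(\pi_1\sqrt{p_1}+\pi_2\sqrt{p_2})$. If the edge probabilities tend to zero, then $s_{ab}=\delta_a\delta_b$ and $c_a=\delta_1\delta_2\delta_a$. Label the communities so that $\delta_2\le1$. Then $c_a\le s_{1a}$, and by (\ref{edge})
\[
\theta_c=\Lambda_0-\sum_a\pi_ac_ag_a^\circ\ge\Lambda_0-(Sg^\circ)_1=1/g^\circ_1>0 .
\]
In such networks the method falls to chance before $p$ reaches $p^*$.

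Dense networks can behave differently. Take $p_1=1-\epsilon^2$, $p_2=\epsilon^2$ and $p=p^*$. Multiplying $s$ by a positive constant multiplies $\theta_c$ by its square root, so to find the sign of $\theta_c$ we may set $s_{12}=1$. As $\epsilon\to0$, we have $s_{11},s_{22},\delta_2\to0$ and $\delta_1\to1/\pi_1$. The function $\Xi(0,\sigma)$ tends uniformly to $2(\sqrt{\pi_1}+\sqrt{\pi_2})\sqrt{\pi_1\pi_2}\,\sigma_1\sigma_2$. Hence $\pi_a(\sigma^\circ_a)^2\to1/2$, $\Lambda_0\to\sqrt{\pi_1}+\sqrt{\pi_2}$ and $g^\circ_a\to\pi_a^{-1/2}$, and so
\[
\theta_c\to\sqrt{\pi_1}+\sqrt{\pi_2}-\frac1{\sqrt{\pi_1}}=\sqrt{\pi_2}\Big(1-\sqrt{\frac{\pi_2}{\pi_1}}\Big).
\]
This is negative when $\pi_1<1/2$. For such sizes and small fixed $\epsilon$ we get $p_c>p^*$, and at $p=p^*$ the method beats chance in both communities.

\subsection{Optimality of the Degree Condition}

Let all $p_{ab}=d/n$ with $d=\beta\log n$. Then $\Gamma=0$ and $\max\Psi\to2$. If $\beta<1/(\log4-1)$, the second eigenvalue of $A/\sqrt d$ exceeds $2$ by a positive constant with probability tending to one \cite{ADK}. By rank-one interlacing so does $\lambda_{\max}(B)/\sqrt d$. Thus Theorem~\ref{thm1} is false for small $C_0$.

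\section{Conclusion}

For mean degree at least $C_0\log n$, the leading modularity eigenvector of a stochastic block model is asymptotically Gaussian on each community, with parameters that maximize $\Psi$. This gives the exact threshold for any fixed number of communities. For two communities it gives the detectability in every regime. We have not determined the best value of $C_0$.

\appendix

\section{Proof of Lemma~\ref{flat}}\label{appA}

We work on the event $\|H\|\le C_H$. Put $\hA=A/\sqrt d$, $P=I-ee^T$ and $\Delta=e^T\hA e=\sqrt d+O(1)$, and let $\chi_i$ be the $i$th coordinate vector. Here $y$ is any maximizer on $\cS$. Extend it to an orthonormal eigenbasis $y^1=y,\dots,y^{n-1}$ of $B/\sqrt d$ on $e^\perp$, with eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. Set
\[
w^l=y^l-\frac{e^T\hA y^l}{\Delta}\,e,\qquad w=w^1,\qquad N(E)=EP-\hA .
\]
The linear map $y^l\mapsto w^l$ has norm at most $C$, since $\|\hA\|\le C\sqrt d$. In the basis $w^1,\dots,w^{n-1},e$ the quadratic form $N(E)$ is diagonal, with entries $E-\lambda_l$ and $-\Delta$. Hence $N(\lambda)w=0$. For $E>\lambda$ the matrix $N(E)$ is invertible with exactly one negative eigenvalue, and
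\begin{equation}\label{G}
G(E):=N(E)^{-1}=G^+(E)-\frac{ee^T}{\Delta},\qquad G^+(E)=\sum_l\frac{w^l(w^l)^T}{E-\lambda_l}\preceq\frac{C_1}{E-\lambda}.
\end{equation}

Let $\epsilon<1$. It suffices to find $w'$ with $\|w-w'\|\le\epsilon/2$ and $n\|w'\|_\infty^2=O(d^{1/3})$. Indeed $y=Pw$, so $Pw'/\|Pw'\|$ is then flat and within $\epsilon$ of $y$.

\emph{Step 0: large $\lambda$.} Suppose $\lambda\ge2C_H$. The vector $z=(\lambda-H)w=(\Theta+\lambda ee^T)w$ is constant on communities, and $\|z\|\le C\lambda$. Let $H_\circ$ be $H$ with its diagonal removed. Expand $w=\sum_k\lambda^{-k-1}H^kz$. For fixed $k_0$, the vector $w$ is within $C2^{-k_0}+o(1)$ of a combination, with bounded coefficients, of the vectors $v=H_\circ^k\one_{V_a}/\sqrt n$, $k\le k_0$.

The moment $\E(\sqrt n\,v_i)^{2r}$ is a sum over $2r$ walks of length $k$ from $i$. A nonzero term uses each of its edges at least twice, so each distinct edge contributes at most $C/n$. The number of nodes other than $i$ is at most the number of distinct edges. Hence the moment is $O_{k,r}(1)$. Deleting the entries with $nv_i^2>d^{1/3}$ thus removes expected squared norm $O_{k,r}(d^{-(r-1)/3})$. Markov's inequality gives $w'$ w.h.p.

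From now on $\lambda<2C_H$. By (\ref{lin}) with $\mu(x)=0$, also $\lambda>-2C_H$.

\emph{Step 1: removing one node.} For $|E|\le2C_H+2$ the columns of $N(E)$ and $\hA$ have norm at most $C$. In particular all degrees are at most $Cd$. Let $\lambda<E\le\lambda+2$. By Chebyshev's inequality, the spectral measure of $N(E)$ at $\chi_i$ gives mass at least $3/4$ to $[-2C,2C]$. The only negative eigenvalue is at most $e^TN(E)e=-\Delta$. Therefore
\begin{equation}\label{pos}
G_{ii}\ge c\qquad\text{for all }i.
\end{equation}
A superscript $(i)$ denotes deletion of row and column $i$. The vector $e'=e-\chi_i/\sqrt n$ has $e'^TN(E)e'\le-\sqrt d/2$. By interlacing, $N^{(i)}(E)$ has one eigenvalue at most $-\sqrt d/2$ and all others positive. Its inverse $R$ thus satisfies
\begin{equation}\label{R}
R_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}},\qquad -\frac{2}{\sqrt d}\preceq R\preceq\frac{C_1}{E-\lambda},\qquad R_{jj}\le G_{jj}.
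\end{equation}

Let $\lambda^{(i)}$ be the supremum of the $E$ for which $N^{(i)}(E)$ has at least two negative eigenvalues. It does not depend on the edges at $i$. We claim that
\begin{equation}\label{shift}
0\le\lambda-\lambda^{(i)}\le C_2w_i^2 .
\end{equation}
The first inequality is interlacing. Testing on vectors that vanish at $i$ and sum to zero on every community shows $\lambda^{(i)}\ge-C_H$. So we may assume $|w_i|\le1/2$. Let $z=u_1(w-w_i\chi_i)+u_2e'$, which vanishes at $i$. From $N(\lambda)w=0$ and $\|Pw\|=1$ we get
\begin{gather*}
z^TN(\lambda)z\le Cu_1^2w_i^2+C|u_1u_2w_i|-\tfrac12\sqrt d\,u_2^2\le Cu_1^2w_i^2-\tfrac14\sqrt d\,u_2^2,\\
\|Pz\|^2\ge u_1^2/8-u_2^2/n .
\end{gather*}
Thus $N(\lambda-\xi)=N(\lambda)-\xi P$ is negative definite on this plane whenever $8Cw_i^2<\xi\le8Cw_i^2+1$. This proves (\ref{shift}).

\emph{Step 2: scales and exceptional nodes.} A large constant $Q$ and a small constant $\epsilon_0$ will be fixed in Step 3, in terms of $\kappa$. Constants written $C'$ may depend on them, while $C$ does not. Let $\eta_k=2^{-k}$ for $0\le k\le k_*$, where $k_*$ is the last index with $n\eta_k\ge d^{1/3}$. Let $E_k$ be the point of $\eta_k\mathbb Z$ in $(\lambda+\eta_k,\lambda+2\eta_k]$, and put
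\[
\cB_k=\{i:\ G^+_{ii}(E_k)>Q\}.
\]
We take $Q\ge\max(C_1,1)$, so $\cB_0=\emptyset$. By (\ref{G}),
\begin{equation}\label{good}
i\notin\cB_{k-1}\ \Rightarrow\ G^+_{ii}(E_k)\le4Q,\qquad\qquad i\notin\cB_k\ \Rightarrow\ w_i^2\le2Q\eta_k .
\end{equation}

Consider deterministic triples $(i,k,E)$ with $E\in\eta_k\mathbb Z$ and $|E|\le2C_H+2$. There are $O(n^2)$ of them. Call a triple \emph{admissible} if $R=N^{(i)}(E)^{-1}$ exists and $-2/\sqrt d\preceq R\preceq C_1/\eta_k$. In that case put $J=\{j\ne i:R_{jj}\le4Q\}$, $h=(H_{ij})_{j\neq i}$ and
\[
X=\sum_{j\in J}R_{jj}(h_j^2-\E h_j^2),\qquad Z=\sum_{j,l\in J,\ j\ne l}R_{jl}h_jh_l .
\]
Admissibility, $R$, $J$ and $\lambda^{(i)}$ are determined by the graph without $i$. The next two estimates are conditional on that graph only.

Bernstein's inequality gives $\Pr(|X|>\epsilon_0)\le2\exp(-c\epsilon_0^2d/Q^2)$. Choose $C_0\ge1$ so that this is $O(n^{-4})$. Then w.h.p.\ $|X|\le\epsilon_0$ for all admissible triples. Let $\Omega$ be the event that this holds, $\|H\|\le C_H$ and $\lambda<2C_H$.

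For $Z$ we use \cite[Proposition 3.5]{HKM}, which states the following. Let $r$ be even and $1\le q\le\sqrt n$. Let $X_1,\dots,X_n$ be independent and centered, with $\E|X_j|^m\le n^{-1}q^{2-m}$ for $2\le m\le r$. Suppose that a deterministic matrix $(a_{jl})$ has rows and columns of norm at most $\gamma\sqrt n$, and entries bounded by $q^2\psi$. Then
\[
\Big\|\sum_{j\ne l}a_{jl}X_jX_l\Big\|_{L^r}\le\Big(\frac{4r}{1+(\log(\psi/\gamma))_+}\vee4\Big)^2(\gamma\vee\psi).
\]
The matrix $R'=R+2d^{-1/2}I$ satisfies $0\preceq R'\preceq C/\eta_k$. So for $j,l\in J$ we have $|R'_{jl}|\le5Q$ and $(R'^2)_{jj}\le CQ/\eta_k$. Take $X_j=h_j/C$, $q=\sqrt d$, $\gamma=C'(n\eta_k)^{-1/2}$ and $\psi=C'd^{-1/8}$, with the same $C'$ in both. Then $\psi/\gamma\ge(n\eta_k)^{1/8}$. Put $\tau=d^{1/20}$ and let $r$ be the least even integer above $\tau\log(n\eta_k)$. We obtain $\|Z\|_{L^r}\le C'd^{-1/40}=o(1)$, and hence
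\[
\Pr(|Z|>\epsilon_0)\le\exp(-r)\le(n\eta_k)^{-\tau}.
\]

Let $\cF_k$ be the set of $i$ for which $|Z|>\epsilon_0$ at some admissible triple $(i,k,E)$ with $|E-\lambda^{(i)}|\le(2+4C_2Q)\eta_k$. Given the graph without $i$, there are at most $C'$ such values of $E$. Therefore
\begin{equation}\label{F}
\E|\cF_k|\le C'n(n\eta_k)^{-\tau}.
\end{equation}

\emph{Step 3: passing to the next scale.} Let $\cE_k$ be the union of $\cF_k$, $\cB_{k-1}$ and the set of neighbors of $\cB_{k-1}$. We show that on $\Omega$,
\begin{equation}\label{step}
|\cE_k|\le\epsilon_0n\ \text{ and }\ d\,|\cB_{k-1}|\le n\qquad\Longrightarrow\qquad\cB_k\subseteq\cE_k .
\end{equation}
Write $E=E_k$, $\eta=\eta_k$ and $G=G(E)$, and take $i\in V_a\setminus\cE_k$. By (\ref{R}) the triple $(i,k,E)$ is admissible. By (\ref{shift}) and (\ref{good}), $|E-\lambda^{(i)}|\le(2+4C_2Q)\eta$. Hence $|X|,|Z|\le\epsilon_0$. Schur's formula reads
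\[
1/G_{ii}=E(1-1/n)-(h+m)^TR(h+m),
\]
where $m$ is the $i$th column of $\Theta+Eee^T$ without its $i$th entry. Note that $\|h\|,\|m\|\le C$.

The matrix $\Theta+Eee^T$ is constant on blocks. So with $z=\one_{V_a\setminus\{i\}}/(n_a-1)$ and $v=(E-H^{(i)})z$ we have $m=v-N^{(i)}(E)z$. Both $z$ and $v$ have norm $O(n^{-1/2})$, whence
\[
m^TRm=v^TRv-2v^Tz+z^TN^{(i)}(E)z=O\Big(\frac1{n\eta}+\frac{\sqrt d}{n}\Big)=o(1).
\]
Split $h=h_J+h'$, where $h_J$ is the restriction to $J$. By (\ref{R}) and (\ref{good}), $h'$ is supported in $\cB_{k-1}$, where $i$ has no neighbor. Its entries are therefore $O(\sqrt d/n)$, and $\|h'\|^2\le C/n$. So $m$ and $h'$ are $o(1)$ in the seminorm defined by $R'\succeq0$. The vector $h_J$ is bounded in that seminorm, because $|X|,|Z|\le\epsilon_0$. By Cauchy--Schwarz,
\[
(h+m)^TR(h+m)=\sum_{j\in J}R_{jj}\E h_j^2+X+Z+o(1).
\]
By (\ref{G})--(\ref{R}) and (\ref{good}), $\sum_{j\ne i}|G_{jj}-R_{jj}|\le C\|G\chi_i\|^2\le C'/\eta=o(n)$. The indices in $J\cap\cB_{k-1}$ contribute at most $CQ\epsilon_0$ to the displayed sum. Consequently
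\begin{equation}\label{self}
\Big|\frac1{G_{ii}}-E+Y_a\Big|\le CQ\epsilon_0,\qquad Y_a=\sum_b\frac{s_{ab}}n\sum_{j\in V_b\setminus\cB_{k-1}}G_{jj}.
\end{equation}
Choose $\epsilon_0\le\kappa/2$ so that the bound in (\ref{self}) is at most $1/(32Q^2)$. The numbers $G_{ii}$, $i\in V_a\setminus\cE_k$, lie in $(0,4Q]$, so any two of them differ by at most $1$. Positivity of $G_{ii}$ in (\ref{self}) gives $Y_a\le E+1\le2C_H+3$. All terms of $Y_a$ are positive, and $|V_a\setminus\cE_k|\ge\kappa n/2$. So the least of these numbers is at most $C_3=2(2C_H+3)/\kappa^3$. Thus $G^+_{ii}\le C_3+2$ for all $i\notin\cE_k$. Taking $Q=\max(C_1,C_3+2)$ proves (\ref{step}).

\emph{Step 4: summing over scales.} On $\Omega$ we have $|\cE_k|\le Cd|\cB_{k-1}|+|\cF_k|$. If the hypothesis of (\ref{step}) fails, we use $|\cB_k|\le n$ instead. In either case
\[
|\cB_k|\le C'\big(d\,|\cB_{k-1}|+|\cF_k|\big).
\]
Since $d\,2^{-\tau}\to0$, induction with (\ref{F}) gives $\E[1_\Omega|\cB_k|]\le C'n(n\eta_k)^{-\tau}$. Let $w'$ be $w$ with its entries in $\cB_{k_*}$ set to zero. By (\ref{good}), $n\|w'\|_\infty^2\le4Qd^{1/3}$. Classify each $i\in\cB_{k_*}$ by the first $k$ with $i\in\cB_k$. Then
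\[
\|w-w'\|^2\le\sum_{k=1}^{k_*}4Q\eta_k|\cB_k| .
\]
The right side does not depend on the choice of $y$. Its expectation on $\Omega$ is at most $C'\sum_k(n\eta_k)^{1-\tau}\le C'd^{(1-\tau)/3}$. Since $\tau\to\infty$, Markov's inequality finishes the proof.

\section{Proof of Lemma~\ref{lind}}\label{appB}

The function $F$ is convex and $C$-Lipschitz in the matrix entries, and $|H_{ij}|\le d^{-1/2}$. Talagrand's inequality \cite{Talagrand} gives $\Pr(|F(H)-\E F(H)|>\epsilon)\le C\exp(-c\epsilon^2d)$. It remains to show $\E F(H)-\E F(W)\to0$. We drop both diagonals, whose expected norms are $o(1)$.

Let $T'$ be a $\rho$-net of $T$ with at most $(C/\rho)^n$ points. For fixed $\beta>0$ put
\[
F_\beta(X)=\frac1{\beta n}\log\sum_{x\in T'}\exp\big(\beta n[\tx^TX\tx+\vartheta(x)]\big).
\]
For $X=H$ and $X=W$ we have $\E|F-F_\beta|\le C\rho+\beta^{-1}\log(C/\rho)$. Let $\langle\cdot\rangle$ be the corresponding Gibbs average on $T'$. Let $\langle\cdot\rangle_{ij}$ be the same average with $X_{ij}=X_{ji}$ set to zero. With $L=d^{2/5}$, flatness gives $n|\tx_i\tx_j|\le CL$. Hence
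\[
|\partial_{ij}^3F_\beta|\le C\beta^2n^2\langle|\tx_i\tx_j|^3\rangle\le C\beta^2nL\,\exp(C\beta L|X_{ij}|)\,\langle\tx_i^2\tx_j^2\rangle_{ij}.
\]
Let $X^u$ take each entry above the diagonal from $H$ with probability $u$ and from $W$ otherwise, independently. Then $\frac{d}{du}\E F_\beta(X^u)$ is the sum over $i<j$ of the expected change when entry $ij$ is switched from $W_{ij}$ to $H_{ij}$. Expand to second order at zero in that entry. The first two moments agree. Since $L/\sqrt d\to0$, both choices satisfy $\E[|X_{ij}|^3\exp(C\beta L|X_{ij}|)]\le C/(n\sqrt d)$. Therefore
\[
\Big|\frac{d}{du}\E F_\beta(X^u)\Big|\le\frac{C\beta^2L}{\sqrt d}\sum_{i<j}\E\langle\tx_i^2\tx_j^2\rangle_{ij}.
\]
Now $\langle\tx_i^2\tx_j^2\rangle\ge\exp(-C\beta L|X^u_{ij}|)\langle\tx_i^2\tx_j^2\rangle_{ij}$. The two factors on the right are independent, and the first has mean at least $1/2$. So the last sum is at most $2\E\langle\|\tx\|^4\rangle\le C$. Thus $|\E F_\beta(H)-\E F_\beta(W)|\le C\beta^2d^{-1/10}$. Let $n\to\infty$, then $\beta\to\infty$, then $\rho\to0$.

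\section{Proof of Lemma~\ref{upper}}\label{appC}

First fix $t=(\mu,\sigma)\in\cT$ and consider only those $x$ with $t(x)=t$. Let $u_a$ be the restriction of $x$ to $V_a$ minus its mean, so $\|u_a\|^2=\pi_a\sigma_a^2$. With independent standard Gaussian vectors $\zeta_a\in\mathbb R^{V_a}$, define
\[
X(x)=\tx^TW\tx,\qquad Y(x)=\frac2{\sqrt n}\sum_a\sqrt{\ell_a}\,\zeta_a^Tu_a .
\]
For two such vectors $x,x'$, put $r_a=\sum_{i\in V_a}\tx_i^2=\pi_a(\tmu_a^2+\sigma_a^2)$ and $q_a=\sum_{i\in V_a}\tx_i\tx_i'$. Then $q_a\le r_a$ and $\ell=sr$, and
\[
n\E(X(x)-X(x'))^2=4(r^Tsr-q^Tsq),\qquad n\E(Y(x)-Y(x'))^2=8\,r^Ts(r-q).
\]
The second exceeds the first by $4(r-q)^Ts(r-q)$. This is nonnegative because $s$ and $r-q$ have nonnegative entries. The Sudakov--Fernique inequality \cite{Vitale} says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Hence
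\[
\E\sup(X+c_0D^2)\le\E\sup(Y+c_0D^2).
\]

Let $\hat\zeta_a=\sqrt{\pi_a}\,\zeta_a/\|\zeta_a\|$. In the rest of this paragraph, $o(1)$ denotes errors whose supremum over $x$ and $t$ tends to zero in mean. We have
\[
Y(x)=\Xi(t)-2\sum_a\sqrt{\ell_a}\,(\pi_a\sigma_a-\hat\zeta_a^Tu_a)+o(1),\qquad
\|u_a-\sigma_a\hat\zeta_a\|^2=2\sigma_a(\pi_a\sigma_a-\hat\zeta_a^Tu_a).
\]
Since $\ell_a\ge c$ and $\sigma_a\le C$, it follows that $Y(x)\le\Xi(t)-c\sum_a\|u_a-\sigma_a\hat\zeta_a\|^2+o(1)$. The empirical distribution of $\sqrt n\,\hat\zeta_a$ tends to $\cN(0,1)$ in $\mathcal W_2$, in mean square. So $D(x)^2\le C\sum_a\|u_a-\sigma_a\hat\zeta_a\|^2+o(1)$. For small $c_0$ this proves the bound for fixed $t$, uniformly in $t$.

Now take a $\rho$-net of $\cT$ whose size is bounded in $n$. Changing the means and the lengths of the $u_a$ moves any $x\in\cS$ by at most $C\rho$ to a vector whose parameters lie in the net. This changes the quantity in the lemma by at most $C\rho(1+\|W\|)$. At each net point the supremum has variance $O(1/n)$, by Gaussian concentration. So the expected maximum over the net is at most $o(1)$. Let $\rho\to0$.

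\section{Proof of Lemma~\ref{lower}}\label{appD}

Let $U_a$ be the space of vectors supported on $V_a$ with sum zero. The vectors $x\in\cS$ with $\mu(x)=\mu$ are those with $\tx=\phi+u$. Here $\phi=\tmu_a/\sqrt n$ on $V_a$, and $u\in\bigoplus_aU_a$ has $\|u\|^2=\rho^2:=\sum_a\pi_a\sigma_a^2$.

The law of $W$ is invariant under rotations within communities. Conjugate $W$ by independent uniform rotations of the $U_a$. This carries a maximizer of $\tx^TW\tx$ to a maximizer for the new matrix, and with probability tending to one the image has $n\|x\|_\infty^2=O(\log n)$. If $d\ge(\log n)^3$ it is therefore flat. For smaller $d$ we use instead that its component $u$ has $\E\sum_iu_i^4\le C/n$. Delete the entries of $u$ with $nu_i^2>d^{1/3}$, recenter on each community, and rescale to norm $\rho$. The fourth moment bound is homogeneous, $\E\sum_iu_i^4\le C\rho^4/n$, so the deleted part has norm $o(\rho)$ in probability and the rescaling factor tends to one. (If $\rho=0$ there is nothing to do.) The result is a flat vector with the same $\mu$, at distance $o(1)$ from the maximizer. All the suprema involved are bounded in absolute value by $C\|W\|$. It is thus enough to prove the lower bound in probability and without the flatness constraint.

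In orthonormal bases of the $U_a$,
\[
\tx^TW\tx=\phi^TW\phi+2\xi^Tu+u^TMu .
\]
The first term tends to zero in probability. By rotation invariance, $M$ is a Gaussian matrix like $W$ with block sizes $n_a-1$. The vector $\xi$ is independent of $M$ and has independent centered Gaussian entries, of variance $(S\tmu^2)_a/n$ in block $a$. We use
\begin{equation}\label{trust}
\max_{\|u\|=\rho}(u^TMu+2\xi^Tu)\ge\inf_{E>\lambda_{\max}(M)}f(E),\qquad f(E)=E\rho^2+\xi^T(E-M)^{-1}\xi .
\end{equation}
For $\rho=0$ this is clear. For $\rho>0$, take $u=(E-M)^{-1}\xi$ if this has norm $\rho$ for some $E>\lambda_{\max}(M)$. Otherwise let $E\downarrow\lambda_{\max}(M)$ and add a multiple of a top eigenvector.

Fix $\epsilon>0$ and a number $E$, and consider the event $\{\|M\|\le C,\ \lambda_{\max}(M)\le E-\epsilon\}$. On it, $G=(E-M)^{-1}$ and each $R=(E-M^{(i)})^{-1}$ are positive definite, with eigenvalues bounded above and away from zero. Padded with zeros, $R$ differs from $G$ by a rank-one matrix of bounded norm. So $\sum_{j\ne i}|R_{jj}-G_{jj}|=O(1)$. Let $g_a$ be the average of $G_{jj}$ over block $a$. Apply Schur's formula and the concentration of Gaussian quadratic forms, conditionally on $M^{(i)}$. Outside an event of probability $o(1)$, we get $1/G_{ii}=E-(Sg)_a+o(1)$ simultaneously for all $a$ and all $i$ in block $a$. Averaging, and then using the independence of $\xi$, gives
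\[
\frac1{g_a}+(Sg)_a=E+o(1),\qquad \xi^TG\xi=\sum_a\pi_a\tmu_a^2(Sg)_a+o(1).
\]
The elementary inequality (\ref{dual}), which holds at each $n$, now gives $f(E)\ge\Xi(\mu,\sigma)-o(1)$.

It remains to cover all $E>\lambda_{\max}(M)$. Since $\Xi\le C\rho$, every $E\ge C^2/(4\epsilon)$ has $f(E)\ge E\rho^2\ge\Xi-\epsilon$. For smaller $E$, choose $E'\in\epsilon\mathbb Z\cap[E+\epsilon,E+2\epsilon]$. Then $f(E)\ge f(E')-2\epsilon$, and $E'$ takes boundedly many values when $\|M\|\le C$. So with probability tending to one, the infimum in (\ref{trust}) is at least $\Xi(\mu,\sigma)-3\epsilon$. This proves the lemma.

\end{document}
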